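\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\win}{\mathrm{win}}

\title{Reinforcement learning beyond metric spaces:\\ the four horizon rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metric space, a Lipschitz optimal value function makes reinforcement
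learning polynomial in the horizon $H$, whatever the dynamics. We ask which
other kinds of regularity have this effect. We consider value functions whose
level sets belong to a given concept class, on each of polynomially many cells
and up to a discretization error, and we classify all concept classes. The
worst-case sample complexity is either polynomial in $H$, or
$2^{\tilde\Theta(\sqrt H)}$, or $2^{\Theta(H)}$, or infinite. Our main result
is the second rate, which is the rate of monotone value functions. Its lower
bound shows that one fixed MDP can simulate an online adversary for
$2^{\Omega(\sqrt H)}$ rounds. Polynomial sample complexity therefore requires
finite Littlestone dimension, and we show that this remains true under exact
realizability.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a large space requires generalization, and a
minimal hope is that it suffices for the optimal action-value function
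$Q^\star$ to be simple. In metric spaces this hope is fulfilled. When $Q^\star$
is Lipschitz, optimistic $Q$-learning on a discretization has regret polynomial
in the horizon $H$ under arbitrary transitions \citep{song,sinclair19}.
\citet{cao} showed that even the zooming rate of \citet{slivkins} for contextual
bandits carries over. For other simple classes the hope fails badly: a linear
$Q^\star$ is easy for bandits but exponentially hard for RL \citep{weisz,wang}.

What separates these cases, and does anything lie between them? A basic test
case keeps the order of the real line and drops its metric. Suppose that each
action comes with a category and a real score, and that within each category
$Q^\star$ is an unknown increasing function of the score. A bandit algorithm
with i.i.d.\ contexts needs no metric here, because the quantiles of the
observed scores give a good discretization. In RL the quantiles depend on the
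policy, and the policy depends on the discretization. Neither the metric upper
bounds nor the exponential lower bounds apply.

\paragraph{Our contribution.}
We show that this problem has sample complexity $2^{\tilde\Theta(\sqrt H)}$,
when we allow the discretization error of order $\epsilon/H$ that is also
present in the metric setting. We then replace the level sets of increasing
functions by an arbitrary concept class and prove that only four behaviors
occur: polynomial, $2^{\tilde\Theta(\sqrt H)}$, $2^{\Theta(H)}$, and
unlearnable. The last two follow from standard arguments. The work lies in the
second.

The upper bound holds for any real-valued class with a small \emph{peak number},
a metric-free version of the packing number. It needs no assumption on the
dynamics, no sup-norm cover and no sequential complexity measure. The algorithm
cuts the horizon into $\sqrt H$ blocks. It builds a finite hypothesis set for
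each block from data, and solves the block with only polynomially many calls to
the next one.

The lower bound arranges $2^{\Omega(\sqrt H)}$ combination locks so that they
must be opened one after another. An ordinary lock does not have a monotone
value function. We make it monotone by issuing lottery tickets whose values are
protected by further locks.

\section{Preliminaries}

An episodic MDP has a state space $\Scal$, a set $\Acal$ of $A\ge2$ actions, a
horizon $H$, and unknown transitions and rewards $r_h\in[0,1]$ at each step $h$.
Each episode starts from a state $x_1$ drawn from a fixed unknown distribution.
We take $\Scal$ to be countable to avoid questions of measurability; no bound
depends on its size. We write $z_h=(x_h,a_h)$. The optimal values satisfy
\[
Q^\star_h(z)=\EE[r_h+V^\star_{h+1}(x_{h+1})\mid z_h=z],\qquad
V_h^\star(x)=\max_aQ^\star_h(x,a),\qquad V^\star_{H+1}=0,
\]
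and are normalized to lie in $[0,1]$. A policy, possibly randomized and history
dependent, is \emph{$\epsilon$-optimal} if its expected total reward is at least
$\EE V_1^\star(x_1)-\epsilon$. Throughout, $\epsilon\in(0,1)$.

\subsection{Concept classes}

A concept class $\Ccal$ is a family of subsets of a domain $\Tcal$. We always
include $\emptyset$ and $\Tcal$ in $\Ccal$.

\begin{definition}[Singletons and thresholds]
Points $t_1,\dots,t_k$ and sets $C_1,\dots,C_k\in\Ccal$ form \emph{$k$
singletons} if $t_j\in C_i\Leftrightarrow j=i$. They form \emph{$k$ thresholds}
if $t_j\in C_i\Leftrightarrow j\ge i$. The class \emph{has singletons}, or
\emph{has thresholds}, if it contains that pattern for every $k$.
\end{definition}

A class of infinite VC dimension has both patterns. By a theorem of Shelah, a
class has thresholds if and only if its Littlestone dimension is infinite, that
is, if and only if it is not online learnable \citep[see][]{alon19}.

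\subsection{Main assumption}

The learner knows a map $\phi:\Scal\times\Acal\to[w]\times\Tcal$, which gives
each pair one of $w$ \emph{cells} and a \emph{score}.

\begin{assum}[Level sets in $\Ccal$, with error $\zeta$]\label{as:main}
For each $h$ there is $f_h:[w]\times\Tcal\to[0,1]$ such that
$\|Q_h^\star-f_h\circ\phi\|_\infty\le\zeta$ and $\{t:f_h(c,t)>y\}\in\Ccal$ for
all cells $c$ and all reals $y$.
\end{assum}

For $\Ccal=\{\emptyset,\Tcal\}$ this says that $Q^\star$ is nearly constant on
each cell. That is the property which worst-case metric bounds extract from
Lipschitz continuity, with $w$ a covering number and $\zeta$ of order
$\epsilon/H$. If $\Ccal$ consists of the upward half-lines, the assumption says
that $Q^\star$ is nearly monotone on each cell.

Let $n_\Ccal(H,A,w,\epsilon)$ be the least $K$ with the following property. For
every $\Scal$ and $\phi$, some algorithm uses at most $K$ episodes and returns
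an $\epsilon$-optimal policy with probability at least $3/4$, in every MDP that
satisfies Assumption~\ref{as:main} with $\zeta=\epsilon/(60H)$.

\subsection{Related work}

Our starting point is the work on Lipschitz $Q^\star$
\citep{song,sinclair19,cao,sinclair23} and on state aggregation \citep{dong}.
For a general VC class, trajectory sampling gives a bound exponential in $H$
\citep{kearns}, and combination locks show that realizability alone cannot
improve it \citep{kal}. Misspecified linear classes also lead to exponential
lower bounds \citep{du}. Polynomial bounds for general classes typically
restrict the dynamics, through determinism \citep{wen}, low Bellman rank
\citep{jiang} or Bellman completeness \citep{jin}. Model-free
decision-estimation bounds \citep{liu} pay for the log-cardinality of the class,
which is infinite in our main example. We are not aware of an earlier rate
strictly between polynomial and exponential for a VC class under
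$Q^\star$-realizability alone.

The peak number is a one-sided relative of the star numbers of \citet{hanneke}
and \citet{foster}. \citet{li} proved by Ramsey's theorem that finite star
number and threshold dimension imply finite eluder dimension, and we use their
argument for the polynomial case. We also borrow the closure algorithm for
one-sided learning \citep{helmbold}, the reweighting method of
\citet{clarkson}, and an independence-number argument familiar from feedback
graphs \citep{alon13}. Our elimination step follows the use of average Bellman
errors by \citet{jiang}. The necessity of finite Littlestone dimension parallels
a theorem of \citet{alon19} on private learning, though the proofs are
unrelated.

\section{Main Results}

\begin{theorem}[The four rates]\label{thm:four}
Every concept class $\Ccal$ falls under exactly one of the following cases.
Constants may depend on $\Ccal$. The lower bounds are for $A=3$, $\epsilon=1/2$
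and some $w=O(H^{12})$.
\begin{enumerate}
\item[(i)] If $\Ccal$ has neither singletons nor thresholds, then
$n_\Ccal\le\poly(H,w,1/\epsilon)$.
\item[(ii)] If $\Ccal$ has thresholds but not singletons, then
\[
n_\Ccal\le(AHw/\epsilon)^{O(\sqrt H)}\qquad\text{and}\qquad
n_\Ccal\ge2^{\sqrt H/2-O(1)}.
\]
\item[(iii)] If $\Ccal$ has singletons and finite VC dimension, then
$n_\Ccal\le A^{2H}\poly(A,H,w,1/\epsilon)$ and $n_\Ccal=\Omega(2^H)$.
\item[(iv)] If $\Ccal$ has infinite VC dimension, then $n_\Ccal=\infty$.
\end{enumerate}
\end{theorem}

The upper bound in (ii) is a special case of a bound for arbitrary function
classes.

\begin{definition}[Peak number]
For $\Fcal\subseteq[0,1]^{\Scal\times\Acal}$, the peak number $P_\alpha(\Fcal)$
is the largest $k$ for which there are $f_1,\dots,f_k\in\Fcal$ and pairs
$z_1,\dots,z_k$ with $f_i(z_i)>f_j(z_i)+\alpha$ for all $j\ne i$.
\end{definition}

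For $\lambda$-Lipschitz functions, adding the inequalities for $(i,j)$ and
$(j,i)$ shows that the $z_i$ are $\alpha/\lambda$-separated. In that case the
peak number is at most a packing number.

\begin{theorem}\label{thm:upper}
Suppose that $Q_h^\star\in\Fcal$ for all $h$. Let $\alpha=\epsilon/(10H)$ and
$P\ge P_\alpha(\Fcal)$. Algorithm~\ref{alg} uses $(APH/\epsilon)^{O(\sqrt H)}$
episodes and returns an $\epsilon$-optimal policy with probability at least
$3/4$.
\end{theorem}

The lower bound in (ii) uses the error $\zeta$. Without that error we still
obtain a superpolynomial bound.

\begin{theorem}\label{thm:exact}
Suppose that $\Ccal$ has thresholds. For arbitrarily large $w$ there is a family
of MDPs with $A\le w$ and $H=O(\log^3w)$, satisfying Assumption~\ref{as:main}
with $\zeta=0$, on which finding a $1/2$-optimal policy with probability $3/4$
requires $w^{\Omega(\log w/\log\log w)}$ episodes.
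\end{theorem}

The lower bounds in (iii) and (iv) also hold with $\zeta=0$, which gives the
following characterization.

\begin{corollary}
Both for $\zeta=0$ and for $\zeta=\epsilon/(60H)$, the sample complexity is
polynomial in $(H,A,w,1/\epsilon)$ if and only if $\Ccal$ has finite Littlestone
dimension and does not have singletons.
\end{corollary}

Some remarks help to interpret these results.
\begin{itemize}
\item Finite classes fall under (i). Monotone functions and quasi-convex
functions of a real score fall under (ii). Quasi-concave functions of a real
score, whose level sets are intervals, fall under (iii), as do halfspaces in two
or more dimensions. Convex sets in the plane fall under (iv). For $H=1$, cases
(i)--(iii) are all polynomial.
\item Suppose that $\Fcal$ is closed under pointwise maxima, as the Lipschitz
class is. Then the functions $f_k\vee\bigvee_{i\in I}f_i$, for
$I\subseteq[k-1]$, shatter $z_1,\dots,z_{k-1}$ with margin $\alpha/2$. So
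Theorem~\ref{thm:upper} holds with $P$ equal to one plus the ordinary
fat-shattering dimension at that margin.
\item If $\Fcal$ has a sup-norm $\alpha$-cover $\Fcal_0\subseteq\Fcal$, the same
algorithm run as one block needs only $\poly(P,H,1/\epsilon,\log|\Fcal_0|)$
episodes (Appendix~\ref{app:upper}). Thus the error $\zeta$ does not cause
hardness on its own. The hard instances of (ii) use doubly exponentially many
possible scores, and any hard instance must.
\end{itemize}

\section{Algorithm}

The horizon is cut into blocks of length $\ell=\lceil\sqrt H\rceil$. The
procedure $\textsc{Solve}(h_0,\pi)$ receives the first step $h_0$ of a block and
a policy $\pi$ for the earlier steps. It returns a function $U:\Scal\to[0,1]$
and a policy $\sigma$ for the remaining steps. Write $\pi\sigma$ for the
concatenated policy. We call the output \emph{valid} if
\begin{equation}\label{eq:valid}
U\ge V^\star_{h_0}\ \text{everywhere},\qquad
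\EE_\pi U(x_{h_0})\le\EE_{\pi\sigma}\sum_{h\ge h_0}r_h+10\alpha(H+1-h_0).
\end{equation}
A valid output at $h_0=1$ contains an $\epsilon$-optimal policy.

For a list $Y$ of labeled pairs $(z,y)$, define its \emph{closure}
\[
g_Y(z)=\sup\{f(z):f\in\Fcal,\ f(z')\le y'\text{ for all }(z',y')\in Y\},
\qquad\sup\emptyset=0.
\]
Labels come from $\{0,\alpha,\dots,\alpha\lceil1/\alpha\rceil\}$. Let
$\delta=(APH/\alpha)^{-c\ell}$ for a large absolute constant $c$, and put
$R=\lceil\log_2(1/\delta)\rceil$ and $n=\lceil4PR/\delta^2\rceil$. The procedure
first runs $n$ episodes that follow $\pi$ and then act uniformly at random. This
gives a \emph{pool} of $n$ pairs for each step of the block. An \emph{expert}
$e$ specifies, for each such step $h$, a list $Y$ of at most $4PR$ pool pairs
with arbitrary labels, and we write $e_h=g_Y$. Let $E$ be the set of experts.
The remaining parameters are
\[
\gamma=\frac{\alpha}{2\ell P},\quad \nu=\frac{\alpha\gamma}{\ell},\quad
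N=\Big\lceil\frac{\log_2(2|E|)}{\alpha}\Big\rceil,\quad
T=N+\Big\lceil\frac{\ln|E|+\alpha N}{\nu}\Big\rceil,\quad
m=\Big\lceil\frac{8}{\nu^2}\ln\frac{2|E|}{\delta}\Big\rceil.
\]

\begin{algorithm}[t]
\caption{$\textsc{Solve}(h_0,\pi)$}\label{alg}
\begin{algorithmic}[1]
\State If $h_0=H+1$, return the zero function and the empty policy.
\State Let $h_1=\min\{h_0+\ell,H+1\}$. Build $E$ for steps $h_0,\dots,h_1-1$.
Give each expert weight $1$.
\While{fewer than $N$ rounds have been accepted}
\State Let $\mu$ be the normalized weights and let $G_{h_1}=E$.
\For{$h=h_1-1,\dots,h_0$}
\State $u_h(z)=\max\{y:\mu(e\in G_{h+1}:e_h(z)\ge y)\ge\gamma\}$.
\State $G_h=\{e\in G_{h+1}:e_h\le u_h+\alpha\text{ everywhere}\}$.
\State $U_h(x)=\min\{1,\alpha+\max_au_h(x,a)\}$.
\EndFor
\State Let $\sigma$ be greedy for $u_{h_0},\dots,u_{h_1-1}$. Call
$(U_{h_1},\sigma')\gets\textsc{Solve}(h_1,\pi\sigma)$.
\State Estimate every $\Delta(e)$ in \eqref{eq:delta} from $m$ fresh episodes of
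$\pi\sigma$.
\State Set to zero the weight of every expert whose estimate exceeds $2\alpha$.
\If{these experts have $\mu$-mass at most $\nu$}
\State Accept the round, record $(U_{h_0},\sigma\sigma')$, and double all weights
outside $G_{h_0}$.
\EndIf
\EndWhile
\State Return the pointwise $(\lfloor3\alpha N\rfloor+1)$-th smallest recorded
function and the uniform mixture of the recorded policies.
\end{algorithmic}
\end{algorithm}

Each round acts greedily with respect to an upper quantile $u_h$ of the experts.
The experts responsible for this value at $z$ form the set
$D_h(z)=\{e\in G_{h+1}:e_h(z)\ge u_h(z)\}$, which has mass at least $\gamma$.
They are charged for the temporal difference error:
\begin{equation}\label{eq:delta}
\xi_h=u_h(z_h)-r_h-U_{h+1}(x_{h+1})-2\alpha,\qquad
\Delta(e)=\EE_{\pi\sigma}\sum_{h=h_0}^{h_1-1}
\frac{\one\{e\in D_h(z_h)\}}{\mu(D_h(z_h))}\,\xi_h.
\end{equation}
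A call stops with an arbitrary output if all weights vanish or if it has not
finished after $T$ rounds.

\section{Proof sketch}

This section explains where $\sqrt H$ comes from. The appendix contains the full
proofs.

\paragraph{Upper bound.}
Within one block, uniform exploration covers every policy up to a factor
$A^\ell$. A large enough pool therefore yields an expert that dominates
$Q^\star$ everywhere and is accurate under every policy for the block. Its lists
are short, so $\log|E|$ is polynomial.

A rejected round removes an inverse-polynomial share of the weight. An accepted
round gives a policy that nearly collects $U_{h_0}$, but this function may fail
to be optimistic if the good expert lies outside $G_{h_0}$. The peak number
bounds the mass outside $G_{h_0}$, so doubling these weights makes such failures
rare. The final order statistic discards them. Optimism is thereby restored at
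every state, and errors add across blocks instead of multiplying. The total cost
is $A^{O(\ell)}\poly(A,P,H,1/\epsilon)^{H/\ell}$, and $\ell\approx\sqrt H$
balances the two factors.

\paragraph{Lower bound.}
In a combination lock, only prefixes of the key have high value. If scores were
ordered like values, the correct prefix would have the top score and be easy to
find. We hide it by hashing prefixes into groups and giving a winning ticket to
every larger prefix in its group. Values are then monotone within each group.
The hash is drawn afresh after each letter, so no policy is likely to obtain a
winning ticket.

Redeeming a ticket would reveal information about the key. We therefore put the
payout behind two more locks in series, whose tickets are protected in the same
way. With $L$ levels there are about $2^{L+1}$ locks, and they can only be
opened in order. Keys of length $\Theta(L)$ prevent guessing, so $H=\Theta(L^2)$.
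Finally, exponentially many locks can share one cell: we put the scores of each
lock in the gap between the low and high scores of the earlier ones. This is the
strategy of the online adversary for thresholds, built into one fixed MDP.

\section{Discussion}

The argument separates two things that a metric cover provides. It limits the
number of places where a high value can hide, and it gives a discretization that
works for all policies at once. The first property alone brings the cost of the
horizon down to $2^{\tilde O(\sqrt H)}$. Without the second, no algorithm can do
substantially better.

Several questions remain. For $\zeta=0$, case (ii) lies between the
quasi-polynomial bound of Theorem~\ref{thm:exact} and the bound of
Theorem~\ref{thm:upper}, and we do not know its true rate. We also do not know
the rate when the number of cells is constant. Our bounds are worst case and do
not recover the zooming exponent of \citet{cao}, and we make no claim about
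computational efficiency.

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2013)]{alon13} N.~Alon, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. From bandits to experts: A tale of domination and independence. \emph{NeurIPS}, 2013.
\bibitem[Alon et~al.(2019)]{alon19} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem[Cao and Krishnamurthy(2020)]{cao} T.~Cao and A.~Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. \emph{NeurIPS}, 2020. Corrected version: arXiv:2006.10875.
\bibitem[Clarkson(1995)]{clarkson} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{JACM}, 1995.
\bibitem[Dong et~al.(2019)]{dong} S.~Dong, B.~Van Roy, and Z.~Zhou. Provably efficient reinforcement learning with aggregated states. arXiv preprint, 2019.
\bibitem[Du et~al.(2020)]{du} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
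\bibitem[Foster et~al.(2020)]{foster} D.~Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.
\bibitem[Hanneke and Yang(2015)]{hanneke} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 2015.
\bibitem[Helmbold et~al.(1990)]{helmbold} D.~Helmbold, R.~Sloan, and M.~Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Machine Learning}, 1990.
\bibitem[Jiang et~al.(2017)]{jiang} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.
\bibitem[Jin et~al.(2021)]{jin} C.~Jin, Q.~Liu, and S.~Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
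\bibitem[Kearns et~al.(1999)]{kearns} M.~Kearns, Y.~Mansour, and A.~Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NeurIPS}, 1999.
\bibitem[Krishnamurthy et~al.(2016)]{kal} A.~Krishnamurthy, A.~Agarwal, and J.~Langford. PAC reinforcement learning with rich observations. \emph{NeurIPS}, 2016.
\bibitem[Li et~al.(2022)]{li} G.~Li, P.~Kamath, D.~Foster, and N.~Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022.
\bibitem[Liu et~al.(2025)]{liu} H.~Liu, C.-Y.~Wei, and J.~Zimmert. An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.
\bibitem[Sinclair et~al.(2019)]{sinclair19} S.~Sinclair, S.~Banerjee, and C.~L.~Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. \emph{POMACS}, 2019.
\bibitem[Sinclair et~al.(2023)]{sinclair23} S.~Sinclair, S.~Banerjee, and C.~L.~Yu. Adaptive discretization in online reinforcement learning. \emph{Operations Research}, 2023.
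\bibitem[Slivkins(2014)]{slivkins} A.~Slivkins. Contextual bandits with similarity information. \emph{JMLR}, 2014.
\bibitem[Song and Sun(2019)]{song} Z.~Song and W.~Sun. Efficient model-free reinforcement learning in metric spaces. arXiv preprint, 2019.
\bibitem[Wang et~al.(2021)]{wang} Y.~Wang, R.~Wang, and S.~Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. \emph{NeurIPS}, 2021.
\bibitem[Weisz et~al.(2021)]{weisz} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem[Wen and Van Roy(2013)]{wen} Z.~Wen and B.~Van Roy. Efficient exploration and value function generalization in deterministic systems. \emph{NeurIPS}, 2013.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{The upper bound}\label{app:upper}

The family of all closures has peak number at most $P$. Indeed, given closures
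with $g_i(z_i)>g_j(z_i)+\alpha$ for $j\ne i$, choose $f_i$ in the set defining
$g_i$ with $f_i(z_i)$ close enough to $g_i(z_i)$. Since $f_j\le g_j$, the strict
inequalities persist.

The \emph{correct label} of $z$ at step $h$ is
$y_h(z)=\alpha\lceil Q_h^\star(z)/\alpha\rceil$. For a correctly labeled list
$Y$, let
\[
\Bad_h(Y)=\{z:g_Y(z)>y_h(z)+\alpha\}.
\]
This set shrinks as $Y$ grows. We have $g_Y\ge Q_h^\star$ everywhere, and
$g_Y\le Q_h^\star+2\alpha$ outside $\Bad_h(Y)$.

\begin{lemma}[Short lists suffice]\label{lem:pool}
With probability at least $1-2\delta$, a pool of $n$ independent draws from any
distribution contains a list $Y$ of at most $4PR$ pairs for which, with correct
labels, $\Bad_h(Y)$ has probability at most $\delta$.
\end{lemma}
\begin{proof}
In any list $z_1,\dots,z_k$, at most $P$ entries are bad for the list of all the
other entries. For each such entry $z_i$ there is $f_i\in\Fcal$ with
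$f_i(z_i)>y_h(z_i)+\alpha$ and $f_i(z_j)\le y_h(z_j)$ for $j\ne i$, and these
functions witness the peak number.

Scan an infinite stream of draws in at most $R$ phases, starting with $Y$ empty.
Stop if $\Bad_h(Y)$ has probability at most $\delta$. Otherwise append the next
$4P$ draws that fall in this set. These draws are exchangeable with a fresh draw
conditioned on the same set, so the fresh draw remains bad with probability at
most $P/(4P+1)$. Each phase therefore divides the expected probability of the
bad set by at least four. By Markov's inequality, that probability still exceeds
$\delta$ after $R$ phases with chance at most $4^{-R}/\delta\le\delta$. The
expected number of draws scanned is at most $4PR/\delta$, so this number exceeds
$n$ with chance at most $\delta$.
\end{proof}

\begin{lemma}[Few experts exceed the quantile]\label{lem:peel}
In every round, $\mu(G_{h+1}\setminus G_h)\le2\gamma P$. Consequently
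$\mu(G_h)\ge1-\alpha$ throughout the block, and every $u_h$ is well defined.
\end{lemma}
\begin{proof}
Argue by backward induction on $h$, so that $\mu(G_{h+1})\ge1-\alpha\ge\gamma$.
Form a directed graph on the experts of positive mass in $G_{h+1}\setminus G_h$.
For each such $e$, choose $z_e$ with $e_h(z_e)>u_h(z_e)+\alpha$, and draw an arc
$e\to e'$ whenever $e'_h(z_e)>u_h(z_e)$. Every vertex has a loop. By the
definition of $u_h$, every out-neighborhood has mass less than $\gamma$.

In any nonempty induced subgraph, the $\mu$-weighted averages of the
in-neighborhood and out-neighborhood masses are equal. Some vertex therefore has
an in-neighborhood of mass less than $\gamma$. Select it, delete both of its
neighborhoods, and repeat until nothing is left. Each step deletes mass less
than $2\gamma$. Distinct selected vertices $e,e'$ satisfy
$e_h(z_e)>e'_h(z_e)+\alpha$, so there are at most $P$ steps.
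\end{proof}

\begin{lemma}[One call]\label{lem:call}
Suppose that some $e^\star\in E$ has $e_h^\star\ge Q_h^\star$ at all steps of
the block. Suppose also that in every round that is executed:
\begin{enumerate}
\item[(a)] $\Pr_{\pi\sigma}[e^\star_h(z_h)>Q_h^\star(z_h)+2\alpha]\le\nu$ for
each step $h$ of the block;
\item[(b)] every $\Delta(e)$ is estimated to within $\alpha$;
\item[(c)] the recursive call has a valid output.
\end{enumerate}
Then the call finishes within $T$ rounds and its output is valid.
\end{lemma}
\begin{proof}
\emph{The good expert survives.} Suppose that $e^\star\in D_h(z_h)$. Then
$e^\star\in G_{h+1}$, which gives $U_{h+1}\ge V^\star_{h+1}$ when $h+1<h_1$. For
$h+1=h_1$ the same inequality holds by (c). Hence
\[
\EE[\xi_h\mid z_h]\le e_h^\star(z_h)-Q_h^\star(z_h)-2\alpha.
\]
The right side is at most $1$, and it is positive with probability at most
$\nu$. So $\Delta(e^\star)\le\ell\nu/\gamma=\alpha$, and by (b) the weight of
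$e^\star$ is never set to zero.

\emph{The call finishes.} By Lemma~\ref{lem:peel}, an accepted round multiplies
the total weight by at most $1+\alpha$. A rejected round multiplies it by at
most $1-\nu$. The total weight stays at least $1$, so at most
$(\ln|E|+\alpha N)/\nu$ rounds are rejected.

\emph{Accepted rounds are accurate.} In an accepted round, all experts outside a
set of mass $\nu$ have $\Delta(e)\le3\alpha$, and every expert has
$\Delta(e)\le\ell/\gamma$. Averaging \eqref{eq:delta} over $e\sim\mu$ gives
$\EE_{\pi\sigma}\sum_h\xi_h\le4\alpha$. Since $\sigma$ is greedy,
$\xi_h\ge U_h(x_h)-r_h-U_{h+1}(x_{h+1})-3\alpha$. Summing over the block and
using (c), we obtain
\begin{equation}\label{eq:accepted}
\EE_\pi U_{h_0}(x_{h_0})\le\EE_{\pi\sigma\sigma'}\sum_{h\ge h_0}r_h
+10\alpha(H+1-h_1)+3\alpha(h_1-h_0)+4\alpha.
\end{equation}

\emph{The output is optimistic.} If the weight of $e^\star$ is doubled $k$
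times, then $2^k\le|E|e^{\alpha N}$, so $k\le3\alpha N$. In every other accepted
round $e^\star\in G_{h_0}$, and hence $U_{h_0}\ge V^\star_{h_0}$. The returned
order statistic $U$ therefore dominates $V^\star_{h_0}$.

Finally, at each state at least $(1-3\alpha)N$ recorded values are at least $U$,
so $U$ exceeds their mean by at most $3\alpha$. Averaging \eqref{eq:accepted}
over the accepted rounds proves \eqref{eq:valid}, because
$3(h_1-h_0)+7\le10(h_1-h_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X=APH/\alpha\ge10$, so that $\delta=X^{-c\ell}$. For large $c$ we have
$A^\ell\delta\le\nu$. Under any policy for the block, the law of $z_h$ is at
most $A^\ell$ times its law under uniform actions. By Lemma~\ref{lem:pool},
except with probability $2\ell\delta$, a given call has an expert that dominates
$Q^\star$ and satisfies (a) for all policies at once.

Since $\xi_h\in[-3,1]$, the random sum in \eqref{eq:delta} lies in an interval
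of length $4\ell/\gamma=4\alpha/\nu$. By Hoeffding's inequality and a union
bound over $E$, condition (b) fails in a given round with conditional
probability at most $\delta$.

We have $\ln|E|\le4PR\ell\ln(1+n(2+1/\alpha))$. Hence $\ell$, $T$ and $m$ are at
most $\bar T=(cX)^{c_0}$, where $c_0$ is an absolute constant independent of
$c$. There are at most $\ell$ blocks, and thus at most $\bar T^\ell$ nontrivial
calls. The total failure probability is at most $3\bar T^{\ell+1}\delta$, which
is below $1/4$ when $c$ is a large enough constant. If nothing fails,
Lemma~\ref{lem:call} shows by backward induction on the blocks that every output
is valid. The number of episodes is at most
$\bar T^\ell(n+\bar T^2)=X^{O(\sqrt H)}$.
\end{proof}

To prove the remark on sup-norm covers, take $\ell=H$ and let the experts be all
tuples of functions $\min\{1,f+\alpha\}$ with $f\in\Fcal_0$. These functions
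have peak number at most $P$, and one tuple lies between $Q^\star$ and
$Q^\star+2\alpha$ everywhere. Lemma~\ref{lem:call} then applies with no pool and
an inverse-polynomial $\delta$.

\subsection{A tree of locks}

Both new lower bounds use the following construction. In this subsection and the
next two, $\ell$ denotes the length of a key.

Fix a depth $L$ and an ordered alphabet of size $B$ with $B^\ell\ge2^{2L+5}$.
The \emph{locks} are the nonempty binary strings $v$ of length at most $L$. Each
lock has an independent uniformly random \emph{key} of $\ell$ letters. A lock
issues \emph{tickets}. A ticket $\tau$ is a visible piece of data, and its
status $\win(\tau)\in\{0,1\}$ is determined by $\tau$ and the key of the issuing
lock.

Every state, other than an absorbing end state, belongs to a lock $v$ and
records a ticket $\rho$ of the parent of $v$, called the \emph{prize}. For
$|v|=1$ the prize is an initial ticket that always wins. An episode starts at
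the entrance of lock $0$. In a lock the agent types a word, one letter per step.
Within $\ell$ steps, either the episode ends or the agent leaves the lock in one
of two ways.
\begin{itemize}
\item It \emph{opens} $v$ by typing the key. If $v=u0$, it moves to the entrance
of $u1$ with the same prize. If $v=u1$, the episode ends with payout
$\win(\rho)$.
\item It \emph{redeems} a ticket $\tau$ of $v$. If $|v|<L$, it moves to the
entrance of $v0$ with prize $\tau$. If $|v|=L$, the episode ends with payout
$\win(\tau)$.
\end{itemize}
An episode visits at most $2L$ locks, so any horizon $H\ge2L\ell$ suffices. We
will design the inside of the locks to have three properties.
\begin{enumerate}
\item[(D1)] Rewards occur only when the episode ends. The keys affect the
dynamics only through the payouts and through the test of whether a completed
word is the key.
\item[(D2)] Independently of the keys, pairs are assigned to cells, and the pairs
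of one lock in one cell are ranked, with ties allowed. All locks that use a cell
have the same length and last bit. There is a function $\tilde Q$ with values in
$[0,1]$ that is within $\zeta$ of $Q_h^\star$ on pairs reachable at step $h$. On
each cell, $\tilde Q$ takes only a fixed low value and a fixed high value. Among
the pairs of lock $v$ in the cell, it is high exactly above a cutoff rank, and
this rank depends only on the keys of $v$ and its parent.
\item[(D3)] The optimal value is $1$. It would be at most $1/60$ if the initial
ticket were a loser.
\end{enumerate}

\begin{lemma}\label{lem:tree}
Suppose that (D1)--(D3) hold and that $\Ccal$ has thresholds. With one extra
cell, these MDPs can be placed on a common $\Scal$ with a common $\phi$ so that
Assumption~\ref{as:main} holds with error $\zeta$, and so that finding a
$1/2$-optimal policy with probability $3/4$ requires at least $2^L$ episodes.
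\end{lemma}
\begin{proof}
Say that $v'$ is \emph{left of} $v$ if neither is a prefix of the other and $v'$
is lexicographically smaller.

\emph{Scores.} Fix a cell and process its locks from left to right. Maintain an
open interval $J$, initially $(0,1)$. Give the ranks of the current lock
increasing, equally spaced scores inside $J$. Then replace $J$ by its part that
lies above all the low scores and below all the high scores. At the end, any
point of $J$ separates all low scores of the cell from all high scores.

An earlier lock $v'$ in the cell has the same length and last bit as $v$, so it
has a different parent. Both $v'$ and its parent are therefore left of $v$.
Thus \emph{the scores in $v$ depend only on the keys of locks left of $v$}.

Only finitely many scores occur over all choices of keys. Map them in increasing
order to the points of a long enough threshold pattern of $\Ccal$. In each cell
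the high scores are then cut out by a member of $\Ccal$. This defines a function
$f$ with level sets in $\Ccal$ that agrees with $\tilde Q$. The end state gets
the extra cell, on which $f=0$.

To make $\Scal$ and $\phi$ independent of the keys, include the scores of all
actions in the state, and let $\phi$ read off the cell and the score. If a state
cannot be reached at step $h$, let action $a$ at that step pay $f(\phi(x,a))$
and end the episode. Assumption~\ref{as:main} now holds at every state.

\emph{Information.} Number the $M=2^{L+1}-2$ locks in post-order: the subtree of
$u0$, then the subtree of $u1$, then $u$. Lock $1$ has number $M$. Suppose that
the learner uses $K<M$ episodes, and count a run of its output policy as episode
$K+1$. Consider the modified process in which, during episode $k$, every
completed word is treated as wrong in the locks numbered $k$ or higher.

In episode $k$ of this process, the agent only enters locks $v$ such that all
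locks left of $v$ have numbers below $k$. This holds at the start, since nothing
is left of lock $0$. Redeeming preserves it, since $v0$ and $v$ have the same
locks to their left. Opening $u0$ preserves it, since the locks left of $u1$ are
those numbered up to $u0$. By (D1) and the property of the scores, all states
and actions of episode $k$ are generated from the earlier history using only
keys numbered below $k$.

The payout uses only a key numbered at most $k$. Indeed, it uses either the key
of a leaf that was entered, which is numbered immediately after the locks to its
left, or the key of the parent of an opened lock $u1$, which is numbered
immediately after $u1$.

By induction on $k$, the words typed in episode $k$ and the locks in which they
are typed are independent of all keys numbered $k$ or higher. So the probability
that a correct word is ever treated as wrong is at most
\[
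2L(K+1)B^{-\ell}\le2L\cdot2^{L+1}\cdot2^{-2L-5}\le1/16.
\]
The true and modified processes agree until this happens. Hence the output
policy opens lock $1$ with probability at most $1/16$.

The status of the initial ticket affects the reward only when lock $1$ is
opened. By (D3), the expected value of the output policy is at most $1/60+1/16$.
By Markov's inequality it is $1/2$-optimal with probability less than $1/4$, on
average over the keys. Since $M\ge2^L$, the lemma follows.
\end{proof}

In both designs below, tickets are divided into \emph{kinds}. Each kind is
ordered, independently of the keys, so that its winners form a final segment.
The initial ticket is a kind by itself. Write $\theta$ for the key of the lock
under discussion and $\theta[i]$ for its first $i$ letters.

A state $x$ in which the word $j$ has been typed holds a \emph{current ticket}
containing $j$. Current tickets of one kind will differ only in their words and
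will be ordered lexicographically. If a kind contains the ticket with
$j=\theta[|j|]$, its winners will be exactly the tickets after that one. For a
letter $a$, define
\[
\chi(x,a)=\one\{\text{the current ticket wins, or the prize wins and $ja$ is a
prefix of $\theta$}\}.
\]
Fix $a$ and the kinds of the current ticket and the prize, and rank pairs
lexicographically by (current ticket, prize). The properties just listed imply
that
\begin{equation}\label{eq:cutoff}
\chi=1\text{ exactly above a cutoff determined by the keys of the lock and its
parent.}
\end{equation}

\subsection{The lower bound in Theorem~\ref{thm:four}(ii)}

Let $L$ be the largest integer with $2L(2L+5)\le H$, so that
$L=\sqrt H/2-O(1)$. Take $B=2$, $\ell=2L+5$, $\zeta=1/(120H)$, and a prime $p$
between $H\ell/\zeta$ and $2H\ell/\zeta$. View a binary word $j$ as the
polynomial $j(s)=\sum_ij_is^{i-1}$ over $\FF_p$.

A ticket is a pair $(j,s)$ with $|j|<\ell$ and $s\in\FF_p$. Its kind is
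$(|j|,s,j(s))$. With $j^\star=\theta[|j|]$, it wins if and only if
\[
j(s)=j^\star(s)\quad\text{and}\quad j>j^\star\text{ lexicographically}.
\]
These kinds have the required order properties. For fixed $j$ and uniform $s$,
the ticket wins with probability at most $\ell/p$, because distinct polynomials
of degree less than $\ell$ agree at fewer than $\ell$ points.

A state of a lock consists of a current ticket $(j,s)$, an old ticket $\tau$,
and the prize $\rho$. At the entrance, the current and old tickets both have the
empty word and $s=0$, so both lose. There are three actions: redeem $\tau$, type
$0$, and type $1$. Typing $a$ has the following effect.
\begin{itemize}
\item If $|ja|<\ell$, then $(j,s)$ becomes the old ticket, and the current ticket
becomes $(ja,s')$ for a fresh uniform $s'$.
\item If $|ja|=\ell$, the lock opens when $ja=\theta$. Otherwise $(j,s)$ is
redeemed.
\end{itemize}
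Property (D1) is clear. Define $\tilde Q(x,\text{redeem})=\win(\tau)$ and
$\tilde Q(x,a)=\chi(x,a)$, and let $\tilde V(x)$ be the maximum over the three
actions. At an entrance, $\tilde V=\win(\rho)$.

We check the Bellman equation for $\tilde Q$. It holds exactly for redeeming. It
also holds exactly for a last letter: if $ja=\theta$ then $(j,s)$ loses and
$\chi=\win(\rho)$, and otherwise $\chi=\win(j,s)$. For any other letter, the
next state $x'$ has
\[
\tilde V(x')=\max\{\chi(x,a),\win(ja,s')\},
\]
so $0\le\EE\tilde V(x')-\tilde Q(x,a)\le\ell/p$. By backward induction,
$\tilde Q\le Q_h^\star\le\tilde Q+\zeta$ on reachable pairs. This argument
applies for either status of the initial ticket, so it also proves (D3).

The cell of a pair consists of the length and last bit of its lock, the action,
the kind of the prize, and the kind of one more ticket: the current ticket for a
letter, and the old ticket for redeeming. Rank letters as in \eqref{eq:cutoff},
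and rank redemptions by the old ticket. This proves (D2) with at most
$6L(\ell p^2+1)^2=O(H^{12})$ cells. Lemma~\ref{lem:tree} gives the lower bound
$2^L$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

The error in the previous design comes from the small, varying probability that
a new ticket wins. We now cancel it exactly with side bets, at the price of more
cells.

For a large integer $b$, take
\[
B=2^b,\qquad\ell=\lceil b/\log b\rceil,\qquad
L=\lfloor(b\ell-5)/2\rfloor,\qquad H=2L\ell.
\]
Choose a prime $p$ between $60Hb$ and $120Hb$, and put $\kappa=b/p$. View each
letter as a polynomial over $\FF_p$ of degree less than $b$ with coefficients in
$\{0,1\}$. For letters $a,c$, write $c\prec_sa$ if $c(s)=a(s)$ and $c<a$. Then
$q(c,a):=\Pr_s[c\prec_sa]\le\kappa$ for uniform $s$, and $q(a,a)=0$.

\emph{Current tickets.} A state consists of the prize and a current ticket
$(j,s_1,\dots,s_i)$, where $i=|j|<\ell$. This ticket wins if $j\ne\theta[i]$ and
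$\theta_k\prec_{s_k}j_k$ at the first position $k$ where the two words differ.
Its kind is the list $(s_k,j_k(s_k))_{k\le i}$.

Within a kind, let $k_0$ be the first position with
$\theta_k(s_k)\ne j_k(s_k)$, or $i+1$ if there is none. The winners are the
tickets whose first $k_0-1$ letters exceed $\theta[k_0-1]$ lexicographically.
This gives the required order properties.

\emph{Letters.} If $i+1<\ell$, typing $a$ appends $a$ and a fresh uniform seed
to the current ticket. If $i+1=\ell$, it opens the lock when $ja=\theta$, and
otherwise redeems the current ticket.

\emph{Floors.} If $v$ has last bit $\beta$, the \emph{position} of the state is
$(2|v|-2+\beta)\ell+i$. Positions lie in $\{0,\dots,H-1\}$ and increase along
every trajectory. The \emph{floor} of the state is
$F=(H-\text{position})\kappa\le1/60$. Whenever the agent opens or redeems, we
first end the episode with reward $1$ with probability $(F-F')/(1-F')$. Here
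$F'$ is the floor of the destination, and $F'=0$ for a payout. If the
destination has value $\max\{F',y\}$ for a bit $y$, then leaving for it has
value $\max\{F,y\}$.

\emph{Side bets.} A state with word $j=j'a'$, where $a'$ is a letter, has $B+2$
more actions. Each redeems a ticket with a probability called its \emph{stake},
and otherwise ends the episode with reward $0$. Let $F^+=F+\kappa$ be the floor
of the preceding state.
\begin{itemize}
\item Two tickets contain $j'$ and win when $j'<\theta[i-1]$ and
$j'>\theta[i-1]$, respectively. Both have stake $F^+$.
\item For each letter $c$, one ticket wins when $\theta_i=c$. Its stake is
$g_c=\dfrac{F^+-q(c,a')}{1-q(c,a')}\in[F,F^+]$.
\end{itemize}
For each $i$, the first two bets define one kind each, ordered by $j'$ in the
appropriate direction. Each ticket $(i,c)$ is a kind by itself. At an entrance,
the side bets are replaced by copies of a letter action.

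\emph{Values.} Let $\tilde Q=\max\{F,\chi\}$ for a letter, and let
$\tilde Q=g\max\{F,\win(\tau)\}$ for a bet on $\tau$ with stake $g$. An entrance
then has value $\max\{F,\win(\rho)\}$, so the Bellman equation holds for bets
and for last letters. Consider any other letter $a$, typed after the word $j$,
from a state with floor $F^+$ to a state with floor $F$.
\begin{itemize}
\item If $\chi=1$, some letter at the next state also has $\chi=1$. The next
value is $1$.
\item If $\chi=0$ and $j$ is not a prefix of $\theta$, the extended ticket still
loses, so all letters at the next state have value $F$. One comparison bet wins,
and no stake exceeds $F^+$. The next value is $F^+$.
\item If $\chi=0$ and $j$ is a prefix of $\theta$, let $c$ be the next letter of
$\theta$. With probability $q(c,a)$ the extended ticket wins, and the next value
is $1$. Otherwise all letters and all losing bets have value at most $F$, and
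the only winning bet has value $g_c\ge F$. The expected next value is
$q(c,a)+(1-q(c,a))g_c=F^+$.
\end{itemize}
Thus $\tilde Q=Q_h^\star$ on reachable pairs, for either status of the initial
ticket. This proves (D3), and (D1) is clear.

The cell of a pair consists of its position, its action, the last letter typed,
the kind of the prize, and the kind of the current ticket (for a letter) or of
the ticket bet on. These data determine the two possible values of $\tilde Q$.
Rank letters as in \eqref{eq:cutoff} and bets by their tickets. This proves (D2)
with $\zeta=0$.

There are at most $\ell(p^{2\ell}+B+2)+1$ kinds. Since $\ell\log p=O(b)$, we can
take $w=2^{\Theta(b)}$ with $w\ge A=2B+2$. Then $H=O(\log^3w)$, and
Lemma~\ref{lem:tree} gives the lower bound
$2^L=2^{\Omega(b^2/\log b)}=w^{\Omega(\log w/\log\log w)}$. \qed

\subsection{The remaining parts of Theorem~\ref{thm:four}}

Let $\zeta=\epsilon/(60H)$ and $\alpha=3\zeta$. Let $\Fcal$ consist of all
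functions $\Scal\times\Acal\to[0,1]$ that are within $\zeta$ of some
$f\circ\phi$ with level sets in $\Ccal$. Then $Q_h^\star\in\Fcal$.

\paragraph{The upper bound in (ii).}
Suppose that $\Ccal$ does not contain $k$ singletons. A witness for
$P_\alpha(\Fcal)$ of size at least two gives functions $f_i$ with level sets in
$\Ccal$ such that $f_i(\phi(z_i))>f_j(\phi(z_i))+\zeta$ for $j\ne i$. Choose a
multiple $y_i\in[0,1)$ of $\zeta$ with
$\max_{j\ne i}f_j(\phi(z_i))\le y_i<f_i(\phi(z_i))$. The indices that share a
cell and a value of $y_i$ form singletons in $\Ccal$. Hence
$P_\alpha(\Fcal)\le kw\lceil1/\zeta\rceil$. Apply Theorem~\ref{thm:upper} with
accuracy $10H\alpha=\epsilon/2$.

\paragraph{Case (i).}
Suppose that $\Ccal$ contains neither $k$ singletons nor $k$ thresholds. The
bound on $P_\alpha(\Fcal)$ above still holds. Fix $h$, and consider a sequence
of pairs in which each is bad for the correctly labeled list of its
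predecessors. Restrict it to one cell and one label $y$, and let $t_i$ be the
scores. For each $i$, some member of $\Fcal$ exceeds $y+3\zeta$ at the $i$th
pair and is at most $y$ at the earlier pairs. The level set at $y+\zeta$ of its
approximant is a set $C_i\in\Ccal$ that contains $t_i$ and no earlier $t_j$.
Color each pair of indices $i<j$ by whether $t_j\in C_i$. A monochromatic set
forms singletons or thresholds, so by Ramsey's theorem the restricted sequence
has length at most $4^k$. The whole sequence has length at most
$d=\lceil4^kw(2+1/\alpha)\rceil$.

Run Algorithm~\ref{alg} with $\ell=H$ a total of $dH+1$ times. In each run, skip
the uniform exploration, take as the pools the pairs seen in earlier runs, and
allow lists of length at most $d$. For the analysis, maintain correctly labeled
lists $Y_h$, initially empty. After a run that sees a pair of $\Bad_h(Y_h)$ at
step $h$, append one such pair to $Y_h$. Each list has length at most $d$, so
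$(g_{Y_h})_h$ is an expert in every run, and some run sees no bad pair.

If a round violates condition (a) of Lemma~\ref{lem:call} for this expert, its
$m$ episodes miss the bad pairs with probability at most
$(1-\nu)^m\le\delta$. Condition (b) fails with probability at most $\delta$.
Outside these events, a run that sees no bad pair returns an
$\epsilon/2$-optimal policy.

If at most $K$ episodes have been used so far, the next run uses
$\poly(H,w,1/\epsilon,\log(K/\delta))$ episodes. So with $\delta=1/(40K)$, a
polynomial $K$ bounds the episodes of all runs together, and the failure
probability is at most $2K\delta=1/20$. Finally, estimate the value of each
returned policy to within $\epsilon/4$ by sampling, and output the best.

\paragraph{Case (iii).}
These are the arguments of \citet{kearns} and \citet{kal}. For the upper bound,
round each $f_h$ up to a multiple of $\zeta$. The greedy policy then loses at
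most $4H\zeta\le\epsilon/2$, and it is specified by $Hw\lceil1/\zeta\rceil$
members of $\Ccal$. If $\Ccal$ has VC dimension $d$, Sauer's lemma shows that
such policies have at most $(KA+1)^{dHw\lceil1/\zeta\rceil}$ behaviors on the
states of $K$ trajectories. Under uniform actions, their importance-weighted
returns are unbiased and at most $HA^H$. By the VC uniform convergence bound,
$A^{2H}\poly(A,H,w,1/\epsilon)$ episodes estimate all their values to within
$\epsilon/4$.

For the lower bound, use one cell and a binary tree of depth $H$, with reward $1$
at one uniformly random leaf. The third action copies one of the other two. Give
the edges distinct scores from a singleton pattern. At each step $Q_h^\star$ is
the indicator of one edge, so Assumption~\ref{as:main} holds with $\zeta=0$.
After $K$ episodes the expected value of the output is at most $(K+1)2^{-H}$,
whereas success requires at least $3/8$.

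\paragraph{Case (iv).}
Take $3k$ shattered points as the scores of three actions in each of $k$ states,
with one cell and a uniform initial state. In each state an independent
uniformly random action pays $1$ and the others pay $0$. No later step gives any
reward. Assumption~\ref{as:main} holds with $\zeta=0$, and the optimal value is
$1$. After $K$ episodes the expected value of the output is at most $1/3+K/k$.
It is therefore $1/2$-optimal with probability at most $2/3+2K/k$, which is
below $3/4$ for large $k$. \qed

\end{document}
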